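# A Short Proof of Asymptotic Normality for Nearest Neighbor Estimators on Mixing Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Tran and Yakowitz (1993) asserts that the $k$-NN density estimator on a stationary mixing random field is asymptotically normal under six smoothness and rate assumptions. We give a short proof that compares the number of observations in a ball with a binomial variable. It yields the whole theorem when the mixing bound carries the smaller of two cardinalities as a factor, which is the case treated by the original argument. The original statement also admits a power $\tilde k$ of the total cardinality. In that case our proof applies when $\tilde k\le 1/2+1/\delta$, where $\delta$ is the constant in the rate assumptions, and a counterexample shows that the statement is false if $\tilde k$ is unrestricted.

*AMS subject classifications:* primary 62G07; secondary 60F05, 60G60.

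*Key words and phrases:* random field, nearest neighbor estimator, mixing, binomial approximation.

## 1. INTRODUCTION

The nearest neighbor method of Loftsgaarden and Quesenberry [10] estimates a density from the volume of the smallest ball that captures $k$ observations. For independent data, its limit law comes from the fact that the number of observations in a fixed ball is binomial. Our purpose is to show that the same reasoning, with one elementary inequality added, handles spatially dependent data.

Let $\{X_{\mathbf j}:\mathbf j\in Z^N\}$ be a strictly stationary field with values in $R^d$ and marginal density $f$. For a finite set $S$ of sites, put $\mathscr B(S)=\sigma(X_{\mathbf j}:\mathbf j\in S)$. For two $\sigma$-fields, put
$$\alpha(\mathscr A,\mathscr G)=\sup\{|P(A\cap G)-P(A)P(G)|:A\in\mathscr A,\ G\in\mathscr G\}.$$
Following Tran and Yakowitz [14], we assume throughout that
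$$\alpha(\mathscr B(S),\mathscr B(S'))\le \hat f(|S|,|S'|)\,\varphi(\operatorname{dist}(S,S')).\tag{1.1}$$
Here $|S|$ is the cardinality, the distance is Euclidean, $\varphi(t)\downarrow0$ as $t\to\infty$, and $\hat f$ is positive, symmetric, and nondecreasing in each argument. Two cases are admitted in [14]:
$$\hat f(l,m)\le\min\{l,m\},\tag{1.2}$$
$$\hat f(l,m)\le C(l+m+1)^{\tilde k}\quad\text{for some }\tilde k>1.\tag{1.3}$$

The field is observed on $I_{\mathbf n}=\prod_{h=1}^N\{1,\dots,n_h\}$, which has $n=n_1\cdots n_N$ sites. Limits are taken as $\min n_h\to\infty$. The ratios of the sides may be kept bounded, as in [14], but we make no use of this. Constants $C$ may change from line to line. Fix $x\in R^d$ and integers $k=k(n)$. The estimator is
$$f_{\mathbf n}(x)=\frac{k}{nV_{\mathbf n}},\tag{1.4}$$
where $V_{\mathbf n}$ is the volume of the smallest closed ball centered at $x$ that contains at least $k$ observations.

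The independent case was studied by Moore and Yackel [11]. For fields, the proof in [14] divides $I_{\mathbf n}$ into blocks of $2^N$ types, computes the variance of the large blocks, decouples them, and shows that the others are negligible. A separate consistency proof is needed to control the bias. Block-free methods for mixing fields are due to Bolthausen [2] and Dedecker [6]. The closest to our problem is El Machkouri's [7] application of Dedecker's method to kernel estimators. It uses an auxiliary Gaussian field, several Taylor remainders, and a further mixing argument for the squared summands. For related work on dependent sequences, see Watts, Rootzén, and Leadbetter [15] on intermediate order statistics, and Gao, Hou, and Lin [8] on nearest neighbor radii.

We avoid these steps by applying the exact identity $z^Y=1+(z-1)Y$, valid for $Y\in\{0,1\}$, twice. Several ideas are borrowed. Passing from an order statistic to a count is classical and is also done in [14]. Treating one summand at a time is Lindeberg's idea, and telescoping a second time in order of distance comes from Rio [13] and Dedecker [6]. That pair probabilities suffice to control nearby rare events is the principle of Chen [5] and Arratia, Goldstein, and Gordon [1], whose Poisson bounds rest on estimates for Stein's equation. The resulting inequality, Theorem 2.1, resembles that of Newman [12] for associated variables. No result of these papers is used below.

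Our main result, Theorem 3.1, contains Theorem 3.1 of [14] under (1.2) and under strong mixing ($\hat f\equiv1$), and it dispenses with their Assumptions 4(ii) and 5. Under (1.3) it requires $\tilde k\le1/2+1/\delta$. That restriction does not appear in [14], but Section 4 shows that their statement is false without some such restriction.

## 2. PRELIMINARIES

Mixing is used only through the following standard fact.

**LEMMA 2.1.** *If $A\in\mathscr A$ and $Z$ is a complex $\mathscr G$-measurable variable with $|Z|\le1$, then*
$$|E[(1_A-P(A))Z]|\le2\alpha(\mathscr A,\mathscr G).$$

*Proof.* Let $U=P(A\mid\mathscr G)-P(A)$ and $G=\{U>0\}$. Since $EU=0$, the left side is $|E[UZ]|\le E|U|=2E[U1_G]=2(P(A\cap G)-P(A)P(G))$. ∎

The hypotheses of [14] follow, with their original numbering. Fix $\delta>0$ and put $\theta=\delta/(2+\delta)$.

*Assumption* 1. The density $f$ is continuous, $f(x)>0$, and for some $\rho>0$ we have $|f(y)-f(x)|\le C\|y-x\|^\rho$ for all $y$.

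*Assumption* 2. For $\mathbf j\ne\mathbf 0$, the pair $(X_{\mathbf 0},X_{\mathbf j})$ has a density $f_{\mathbf 0,\mathbf j}$ with $|f_{\mathbf 0,\mathbf j}(y,y')-f(y)f(y')|\le C$ on a neighborhood of $(x,x)$. Neither $C$ nor the neighborhood depends on $\mathbf j$.

*Assumption* 3. $k\to\infty$ and $k=o(n^{2\rho/(d+2\rho)})$.

*Assumption* 4. There are positive integers $p=p(\mathbf n)\to\infty$ and $q=q(\mathbf n)\to\infty$ with

(i) $p^N=o(k^{1/2})$;

(ii) $n\sum_{m\ge1}m^{N-1}\varphi(mq)\to0$.

*Assumption* 5. These integers satisfy

(i) $(n/k)^\theta\sum_{m\ge q}m^{N-1}\varphi(m)^\theta\to0$;

(ii) $(q/p)(n/k)^\theta\to0$.

*Assumption* 6. There are positive numbers $c=c_{\mathbf n}\uparrow\infty$ with

(i) $c^N=o(n/k)$;

(ii) $np^{-N}(n/k)^\theta\sum_{\|\mathbf j\|>c}\varphi(\|\mathbf j\|)^\theta\to0$.

For a Borel set $B\subset R^d$, let $W(B)$ be the number of sites $\mathbf j\in I_{\mathbf n}$ with $X_{\mathbf j}\in B$. The next result needs only stationarity and (1.1).

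**THEOREM 2.1.** *Let $\pi=P(X_{\mathbf 0}\in B)$ and $\pi_{\mathbf j}=P(X_{\mathbf 0}\in B,\ X_{\mathbf j}\in B)$. For every real $t$,*
$$\left|Ee^{itW(B)}-(1-\pi+\pi e^{it})^n\right|\le nt^2\sum_{\mathbf j\ne\mathbf 0}\min\left\{\pi_{\mathbf j}+\pi^2,\ 2\hat f(1,n)\varphi(\|\mathbf j\|)\right\}.\tag{2.1}$$

Its short proof opens the Appendix.

## 3. ASYMPTOTIC NORMALITY OF $f_{\mathbf n}$

**THEOREM 3.1.** *Suppose Assumptions 1–3, 4(i), and 6 hold, and $\hat f(1,m)=O(m^{1/2+1/\delta})$. The last condition is automatic under (1.2), under strong mixing, and under (1.3) with $\tilde k\le1/2+1/\delta$. Then*
$$k^{1/2}(f_{\mathbf n}(x)-f(x))\xrightarrow{\mathscr L}N(0,f^2(x)).\tag{3.1}$$

*Proof.* Fix a real $a$. For large $n$, let $B_a$ be the closed ball centered at $x$ with volume
$$v=\frac{k}{nf(x)(1+ak^{-1/2})}.$$
By (1.4),
$$\{k^{1/2}(f_{\mathbf n}(x)-f(x))<af(x)\}=\{V_{\mathbf n}>v\}=\{W(B_a)<k\}.\tag{3.2}$$
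Assumption 3 gives $v^{\rho/d}=o(k^{-1/2})$. Hence, by Assumption 1, $\pi=P(X_{\mathbf 0}\in B_a)$ satisfies
$$n\pi=nvf(x)\left(1+O(v^{\rho/d})\right)=k-ak^{1/2}+o(k^{1/2}).\tag{3.3}$$
It therefore suffices to show that $(W(B_a)-n\pi)/k^{1/2}\xrightarrow{\mathscr L}N(0,1)$. The probability of (3.2) then tends to $\Phi(a)$, where $\Phi$ is the standard normal distribution function.

Apply Theorem 2.1 with $B=B_a$ and $t=uk^{-1/2}$, where $u$ is fixed. By Assumption 2, $\pi_{\mathbf j}+\pi^2\le2\pi^2+Cv^2\le C(k/n)^2$. Use this bound for $\|\mathbf j\|\le c$ and the mixing bound for the other sites. The right side of (2.1) is then at most
$$Cu^2\Big(\frac kn\,c^N+\frac nk\,\hat f(1,n)\sum_{\|\mathbf j\|>c}\varphi(\|\mathbf j\|)\Big).\tag{3.4}$$
The first term in parentheses tends to zero by Assumption 6(i). Since $0<\theta<1$ and $\hat f(1,n)\le Cn^{1/(2\theta)}$, the $\theta$th power of the second is at most
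$$Cn^{1/2}(n/k)^\theta\sum_{\|\mathbf j\|>c}\varphi(\|\mathbf j\|)^\theta.$$
This tends to zero by Assumption 6(ii), because Assumption 4(i) gives $n^{1/2}\le np^{-N}$ eventually.

Finally, $n\pi\sim k$, so
$$n\log(1-\pi+\pi e^{it})=n\pi\left(it-t^2/2\right)+O(n\pi|t|^3+n\pi^2t^2)=itn\pi-u^2/2+o(1).$$
Thus $Ee^{it(W(B_a)-n\pi)}\to e^{-u^2/2}$, and Lévy's continuity theorem completes the proof. ∎

The rate conditions served only to make (3.4) small. They can be replaced by a decay condition that does not involve $k$.

**PROPOSITION 3.1.** *Suppose Assumptions 1–3 hold, $\hat f(1,m)=O(m^b)$ for some $b\ge0$, and $\varphi(t)=o(t^{-\nu})$ with $\nu=2N+bN(1+2\rho/d)$. Then (3.1) holds.*

*Proof.* Take $c^N=\varepsilon n/k$ in (3.4), with $\varepsilon>0$ fixed. Assumption 3 gives $n\le(n/k)^{1+2\rho/d}$ eventually, so $(n/k)\hat f(1,n)\le C(n/k)^{\nu/N-1}$. The sum in (3.4) is $o(c^{N-\nu})=o((n/k)^{1-\nu/N})$. Hence (3.4) equals $Cu^2\varepsilon+o(1)$, and $\varepsilon$ is arbitrary. ∎

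**EXAMPLE 3.1.** Under (1.2) and Assumptions 1–3, the rate $\varphi(t)=o(t^{-2N})$ suffices. For $N=2$ this admits any polynomial decay exponent above $4$, whereas the numerical example in [14] asks for one above $65/2$. Under (1.3), Proposition 3.1 applies with $b=\tilde k$, whatever the value of $\tilde k$.

## 4. THE MIXING CONDITION (1.3)

Assumptions 1–6 do not involve $\tilde k$. The decoupling estimate (A.52) of [14] bounds $\hat f$ by the size $p^N$ of one block, which is justified by (1.2) but not by (1.3). In later work on regression, Hallin, Lu, and Tran [9, condition (B2′)] impose a rate that depends on the exponent in (1.3). Some such link is necessary.

**PROPOSITION 4.1.** *Let $N=d=1$, $x=0$, and $k=\lfloor n^{1/2}\rfloor$. There is a strictly stationary sequence of pairwise independent standard normal variables for which (3.1) fails, although Assumptions 1–6, (1.1), and (1.3) hold with $\delta=1/4$, $\varphi(t)=(1+t)^{-36}$, and $\tilde k=145$.*

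The construction, given in the Appendix, plays no part in the proof of Theorem 3.1. It is in the spirit of the tuplewise independent counterexample of Bradley and Pruss [4]. Perturbing a product law by a parity-type term and superposing independent finite-range layers are known devices; see Bradley [3]. We do not claim that the threshold $1/2+1/\delta$ is optimal.

## APPENDIX

*Proof of Theorem* 2.1. List the sites of $I_{\mathbf n}$ in any order as $\mathbf s_1,\dots,\mathbf s_n$. Put
$$Y_m=1\{X_{\mathbf s_m}\in B\},\qquad W_m=Y_1+\dots+Y_m,\qquad z=e^{it},\qquad g=1-\pi+\pi z,$$
with $W_0=0$. The identity $z^{Y_m}=1+(z-1)Y_m$ gives
$$Ez^{W_m}-g\,Ez^{W_{m-1}}=(z-1)\,E[(Y_m-\pi)z^{W_{m-1}}].\tag{A.1}$$
Now add up the terms of $W_{m-1}$ in order of decreasing distance from $\mathbf s_m$, breaking ties arbitrarily. Let $R_{lm}$ be the sum of the terms that precede $Y_l$. The same identity gives $z^{R_{lm}+Y_l}-z^{R_{lm}}=(z-1)Y_lz^{R_{lm}}$, and therefore
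$$z^{W_{m-1}}=1+(z-1)\sum_{l<m}Y_lz^{R_{lm}}.$$
Insert this in (A.1), use $E(Y_m-\pi)=0$, multiply by $g^{n-m}$, and sum over $m$:
$$Ez^{W_n}-g^n=(z-1)^2\sum_{m=1}^n\sum_{l<m}g^{n-m}\,E[(Y_m-\pi)Y_lz^{R_{lm}}].\tag{A.2}$$

Let $\mathbf j=\mathbf s_l-\mathbf s_m$. The last expectation has modulus at most $E[(Y_m+\pi)Y_l]=\pi_{\mathbf j}+\pi^2$. By Lemma 2.1 and (1.1), its modulus is also at most $2\hat f(1,n)\varphi(\|\mathbf j\|)$, because $Y_lz^{R_{lm}}$ involves fewer than $n$ sites, all at distance at least $\|\mathbf j\|$ from $\mathbf s_m$. Each $\mathbf j$ occurs at most once for each $m$. Since $|g|\le1$ and $|z-1|\le|t|$, (2.1) follows. ∎

*Proof of Proposition* 4.1. Put $r=145$, so that $i^r=i$. We construct a binary sequence whose sum is asymmetric at one scale, and then superpose such sequences.

*Step* 1: *One scale.* Let $k$ be a multiple of $r$, and put $n=k^2$ and $\tau=k^{-1/2}$. Under $P_0$, let $Y_l$, $l\in Z$, be independent Bernoulli variables with mean $1/k$. Write $E_0e^{i\tau Y_1}=\kappa e^{i\beta}$ with $0<\kappa\le1$ and $0\le\beta\le\tau$. Set
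$$\zeta_l=\tau Y_l-\beta,\qquad \zeta(A)=\sum_{l\in A}\zeta_l,\qquad\lambda=E_0e^{2i\zeta_1}.$$
Then $|\zeta_l|\le\tau$, and $E_0e^{i\zeta_l}=\kappa$ is real. For fixed $u$, Taylor expansion gives $n\log E_0e^{iu\tau Y_1}=iuk^{1/2}-u^2/2+O(\tau)$. Taking $u=1,2$, we find that as $k\to\infty$,
$$n\beta=k^{1/2}+o(1),\qquad\kappa^n\to e^{-1/2},\qquad\max_{0\le m\le n}|\lambda^m-e^{-2m/n}|\to0.\tag{A.3}$$

We now change the law of $\{Y_l\}$. Mark each integer independently with probability $1/n$. If $w$ is marked and no other mark lies within distance $2n$ of it, call the integer interval $D=[w,w+n)$ a *cell*. Cells are disjoint. Split each cell into consecutive intervals $D_1,\dots,D_r$ of length $n/r$.

Given the marks, let the configurations in the different cells and outside all cells be independent. Outside the cells use $P_0$. In a cell $D$ use the density $1+\prod_{h=1}^r\sin\zeta(D_h)$ relative to $P_0$. Integrating out the sites outside a set $T$ leaves the density
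$$1+\kappa^{n-|D\cap T|}\prod_{h=1}^r\sin\zeta(D_h\cap T).\tag{A.4}$$
This equals $1$ when $|T|<r$. Thus the construction defines a probability law, under which $\{Y_l\}$ is strictly stationary and pairwise independent with mean $1/k$.

The density (A.4) differs from $1$ by at most $(\tau|D\cap T|)^r$. Total variation distance is subadditive over products. Summing over cells and averaging over marks, we see that the law of $(Y_l)_{l\in T}$ is within $(\tau|T|)^r$ of its law under $P_0$.

For disjoint finite $S,S'$, let $\Delta(S,S')$ be the total variation distance between the joint law of $(Y_l)_{l\in S}$ and $(Y_l)_{l\in S'}$ and the product of their laws. Then
$$\Delta(S,S')\le3(|S|+|S'|)^r\,n^{-r/4}\,1\{\operatorname{dist}(S,S')\le6n\}.\tag{A.5}$$
The indicator is justified because $Y_l$ can be generated from the marks and from independent auxiliary variables attached to the sites within distance $3n$ of $l$.

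*Step* 2: *Asymmetry.* Let $T=\{1,\dots,n\}$. At most one cell $D$ meets $T$. Put $m_h=|D_h\cap T|$ and $m=\sum_hm_h$, with all $m_h=0$ if there is no such cell. Since $E_0[e^{i\zeta(A)}\sin\zeta(A)]=i(1-\lambda^{|A|})/2$, formula (A.4) gives
$$E[e^{i\zeta(T)}\mid\text{marks}]=\kappa^n+i\,2^{-r}\kappa^{2(n-m)}\prod_{h=1}^r(1-\lambda^{m_h}).$$
By (A.3), uniformly in the marks,
$$E[\sin\zeta(T)\mid\text{marks}]=2^{-r}\kappa^{2(n-m)}\prod_{h=1}^r(1-e^{-2m_h/n})+o(1).$$

The main term is nonnegative. If a cell starts in $[1,n/(2r)]$, then every $m_h\ge n/(2r)$, and the main term is at least $2^{-r}\kappa^{2n}(1-e^{-1/r})^r$. That event has probability
$$\lfloor n/(2r)\rfloor\, n^{-1}(1-1/n)^{4n}\to e^{-4}/(2r).$$
Using (A.3) once more, we obtain
$$\liminf_{k\to\infty}E\sin\frac{Y_1+\dots+Y_n-k}{k^{1/2}}>0.\tag{A.6}$$

*Step* 3: *Superposition.* For $j\ge1$, let $k_j=r^{3^j}$ and $n_j=k_j^2$. Take independent sequences $\{Y^{(j)}_l\}$ from Step 1 with these parameters. Let $J_l$ be the largest $j$ with $Y_l^{(j)}=1$, or $0$ if there is none. It is almost surely finite because $\sum_j1/k_j<\infty$.

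Define $\infty=\gamma_0>\gamma_1>\cdots$ by $2\Phi(\gamma_j)-1=P(J_0\ge j)$. Given all the sequences, draw the $X_l$ independently, with $X_l$ standard normal conditioned on $\gamma_{J_l+1}<|X_l|\le\gamma_{J_l}$. Then $\{X_l\}$ is strictly stationary and pairwise independent, with standard normal marginals.

Total variation distance is subadditive over the independent sequences and does not increase under the final site-by-site randomization. For $\operatorname{dist}(S,S')=t\ge1$, (A.5) therefore gives
$$\alpha(\mathscr B(S),\mathscr B(S'))\le3(|S|+|S'|)^r\sum_{j:\,6n_j\ge t}n_j^{-r/4}\le C(|S|+|S'|+1)^{145}(1+t)^{-36}.$$
The final bound is trivial for $t=0$. Thus (1.1) and (1.3) hold as stated.

Assumptions 1–3 hold with $\rho=1$. Take $\delta=1/4$, so that $\theta=1/9$, and let
$$p=\lceil n^{1/5}\rceil,\qquad q=\lceil n^{1/10}\rceil,\qquad c=n^{1/3}.$$
Assumptions 4(i) and 6(i) are clear. The expressions in 4(ii), 5(i), 5(ii), and 6(ii) are respectively $O(n^{-13/5})$, $O(n^{-11/45})$, $O(n^{-2/45})$, and $O(n^{-13/90})$.

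*Step* 4: *Failure of* (3.1). Let $n=n_j$, $k=k_j$, $B^*=[-\gamma_j,\gamma_j]$, and $Z_j=(W(B^*)-k)/k^{1/2}$. Since $X_l\in B^*$ exactly when $J_l\ge j$,
$$E\Big|W(B^*)-\sum_{l=1}^nY_l^{(j)}\Big|\le n_j\sum_{h>j}k_h^{-1}\le2/k_j\to0.$$
Hence $EW(B^*)=k+o(1)$, and (A.6) gives $\liminf_jE\sin Z_j>0$.

Suppose (3.1) held. Relations (3.2) and (3.3) use no mixing, so $P(W(B_a)<k)\to\Phi(a)$ for every $a$. The intervals $B_a$ and $B^*$ are nested. Therefore $W(B^*)-W(B_a)$ is, up to sign, a sum of pairwise independent indicators. Its mean is $ak^{1/2}+o(k^{1/2})$, so its variance is $O(k^{1/2})$. By Chebyshev's inequality,
$$(W(B_a)-k)/k^{1/2}=Z_j-a+o_P(1).$$
Thus $P(Z_j+o_P(1)<a)\to\Phi(a)$ for every $a$. Since $\Phi$ is continuous, $Z_j\xrightarrow{\mathscr L}N(0,1)$. This forces $E\sin Z_j\to0$, a contradiction. ∎
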